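\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{framed}
\usepackage{tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LC}{\mathcal{L}_C}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{A Chord Argument for Open-Domain Projected-Gradient Methods:
Short Proofs and Application to Controllability Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short proof of Sato's step-size and convergence theorems for the
Armijo projected-gradient method applied to a convex objective that blows up
at the boundary of its open domain. The original proof encloses the initial
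sublevel set in a safe neighborhood and bounds the length of each trial step.
We need neither device. One Taylor estimate, at the last point of the trial
chord that lies in the sublevel set, shows both that the trial point is in the
domain and that it passes the Armijo test. The resulting threshold is sharp,
is never smaller than the original one, and involves no boundary distance or
gradient bound. The sublinear rates, convergence of the iterates, and linear
rate then follow from a single projection inequality, under the original
assumptions and with constants at least as good. For controllability scoring,
the argument also gives closed-form step-size bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient projection \cite{goldstein1964}, combined with Armijo backtracking
along the projection arc \cite{bertsekas1976}, is a standard way to minimize a
smooth function over a simple convex set. In network control it is used to
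compute controllability scores \cite{sato2024scores,inoue2026}, which minimize
the negative log-determinant or the trace of the inverse of a Gramian. These
objectives are undefined on part of the constraint set. An analysis of the
line search must therefore account for trial points at which the objective
cannot be evaluated.

Several works address this issue. Songsiri and Vandenberghe
\cite[Sec.~6.2]{songsiri2010} discard such trial points during backtracking.
Salzo \cite[Sec.~4]{salzo2017} runs a preliminary line search to enter the
domain. De Marchi and Themelis \cite{demarchi2022} combine a domain test with
tests on the objective decrease and the gradient variation. For unconstrained
descent, Li et al.\ \cite{li2023} keep each step inside a ball contained in
the domain.

For the Armijo rule with a domain test, Sato \cite{sato2026} proved an
explicit positive lower bound on all accepted steps, and deduced sublinear
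rates, convergence of the iterates, and a linear rate under a curvature
condition. That proof has two stages. The first builds a compact neighborhood
of the initial sublevel set inside the domain and shows that short steps stay
in it. The second verifies the Armijo condition using smoothness on that
neighborhood. We show that the first stage can be omitted.

Our contributions are the following.
\begin{enumerate}
\item
We prove the step-size theorem \cite[Thm.~1]{sato2026} by one estimate on the
chord from the iterate to the trial point (Lemma~\ref{lem:chord}). A single
curvature constant replaces the four auxiliary constants of the original
proof, and the threshold obtained is sharp.
\item
We derive the convergence results
\cite[Thms.~2--3 and Cor.~2]{sato2026} from one projection inequality. One
nonincreasing quantity gives both the objective rate and convergence of the
iterates, and completing a square gives the linear rate.
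\item
We recover the controllability-scoring theorems \cite[Thms.~4--5]{sato2026}
and bound the accepted steps in terms of the initial objective value and the
Gramians.
\end{enumerate}

Section~\ref{sec:general} states the general results and identifies the
classical ideas behind them. Section~\ref{sec:scoring} treats controllability
scoring, Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.
No result of \cite{sato2026} is used in them.

{\it Notation:}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and
$\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. The symbols
$\succeq$ and $\succ$ refer to the semidefinite order. For a nonempty closed
convex set $C$, $P_C$ is the Euclidean projection and $\LC$ is the linear span
of $\{x-y\mid x,y\in C\}$. The complement of $U$ is $U^c$, and the distance to
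the empty set is $+\infty$. We set $a/0:=+\infty$ for $a>0$. Numbered
references to \cite{sato2026} are to its first version.

\section{Open-domain analysis along a chord}
\label{sec:general}

The problem under study is
\begin{framed}
\vspace{-1em}
\begin{align}
\label{prob}
\begin{aligned}
&\text{minimize} && f(p)\\
&\text{subject to} && p\in C\cap U.
\end{aligned}
\end{align}
\vspace{-1em}
\end{framed}
\noindent
The following assumptions are those of \cite{sato2026} and are in force
throughout this section.

\begin{assumption}
\label{ass:set}
$C$ and $U$ are convex subsets of $\Real^n$ with a common point, $C$ is
compact, and $U$ is open.
\end{assumption}

\begin{assumption}
\label{ass:f}
$f:U\to\Real$ is convex and of class $C^2$.
\end{assumption}

\begin{assumption}[Boundary blow-up]
\label{ass:blowup}
Every nonempty set of the form $\{p\in C\cap U\mid f(p)\le c\}$, $c\in\Real$,
has positive distance from $U^c$.
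\end{assumption}

\subsection{Relation to earlier arguments}

For $p\in C\cap U$ and $\alpha>0$, define the trial point, the gradient
mapping, and the predicted decrease by
\begin{align*}
q&=q_\alpha(p):=P_C(p-\alpha\nabla f(p)),\\
\G&=\G_\alpha(p):=(p-q)/\alpha,\\
D&=D_\alpha(p):=\nabla f(p)^\top(p-q).
\end{align*}
The only property of $P_C$ that we use is
$(y-P_C(y))^\top(z-P_C(y))\le0$ for $y\in\Real^n$ and $z\in C$
\cite[Thm.~6.41]{beck2017}. With $y=p-\alpha\nabla f(p)$, it reads
$(\G-\nabla f(p))^\top(z-q)\le0$, that is,
\begin{align}
\nabla f(p)^\top(p-z)\le D+\G^\top(q-z),\qquad z\in C.
\label{eq:proj}
\end{align}
The case $z=p$ is
\begin{align}
\|q-p\|^2/\alpha=\alpha\|\G\|^2\le D.
\label{eq:descent}
\end{align}

\begin{table*}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
{\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}p{3.0cm}XX@{}}
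\hline
Conclusion & Sato \cite{sato2026}, first version & This paper\\
\hline
Trial point lies in $U$
& Boundary distance $d$, radius $r$, neighborhood $\mathcal K_r$,
gradient bound $G$, nonexpansiveness of $P_C$
& One Taylor estimate inside the sublevel set\\
Armijo condition
& Hessian bound $L$ and descent lemma on $\mathcal K_r$
& The same estimate\\
Objective rate
& Firm nonexpansiveness and telescoping
& One nonincreasing quantity, obtained from \eqref{eq:proj}\\
Convergence of iterates
& Subsequence of step sizes, joint continuity of the gradient mapping,
quasi-Fej\'er argument
& The same quantity\\
Linear rate
& Quadratic model evaluated at an auxiliary point
& Completing a square in \eqref{eq:proj}\\
\hline
\end{tabularx}}
\end{table*}

Table~\ref{tab:comparison} compares the two proofs. A later version of
\cite{sato2026} condenses the exposition and also records \eqref{eq:proj},
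but it keeps the two-stage construction and its constants.

The ideas used here have classical sources. Arguing at the point where a
descent path would leave a level set goes back at least to Goldstein
\cite{goldstein1964}, who follows the projection arc for prescribed step
sizes. It also underlies the unconstrained step-length analysis of Ortega and
Rheinboldt \cite[Sec.~14.2]{ortega1970}. Hessian bounds on the initial
sublevel set alone are used for unconstrained open-domain problems in
\cite[Secs.~9.1--9.3]{boyd2004}. Our nonincreasing quantity is the
quasi-Fej\'er estimate of \cite{iusem2003,sato2026} with its error term
absorbed. Completing the square is the usual way to obtain a
Polyak--\L ojasiewicz inequality from strong convexity
\cite{boyd2004,karimi2016}.

What we add is the observation that the exit-point argument, applied to the
straight chord $[p,q]$, makes the safe neighborhood unnecessary. The chord is
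also easier to handle than the projection arc: it requires only one
projection, and no information on how $q_\alpha(p)$ varies with $\alpha$.

\subsection{The initial sublevel set and its curvature}

Given $p^{(0)}\in C\cap U$, let
\begin{align*}
\F&:=\{p\in C\cap U\mid f(p)\le f(p^{(0)})\},\\
\Lambda&:=\sup\{v^\top\nabla^2f(p)v\mid p\in\F,\ v\in\LC,\ \|v\|\le1\}.
\end{align*}

\begin{lemma}
\label{lem:sublevel}
The set $\F$ is compact and convex, $0\le\Lambda<\infty$, and for all
$x,y\in\F$,
\begin{align}
f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac{\Lambda}{2}\|y-x\|^2.
\label{eq:taylor}
\end{align}
Problem~\eqref{prob} has an optimal solution, and has only one if $f$ is
strictly convex on $\F$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:step}.
\end{IEEEproof}

\subsection{The line search and its acceptance threshold}

Algorithm~\ref{alg} is the method of \cite{sato2026}. A step $\alpha$ is
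called \emph{acceptable at $p$} if
\begin{align}
q_\alpha(p)\in U
\quad\text{and}\quad
f(q_\alpha(p))\le f(p)-\sigma D_\alpha(p).
\label{eq:accept}
\end{align}
The second condition is examined only when the first holds.

\begin{algorithm}[t]
\caption{Armijo gradient projection with a domain test}
\label{alg}
\textbf{Input:} $p^{(0)}\in C\cap U$, $\bar\alpha>0$,
$\sigma,\rho\in(0,1)$, $\varepsilon\ge0$.
\begin{algorithmic}[1]
\FOR{$k=0,1,\ldots$}
\STATE Let $\alpha_k$ be the first of
$\bar\alpha,\rho\bar\alpha,\rho^2\bar\alpha,\ldots$ that is acceptable at
$p^{(k)}$.
\STATE Put $\tilde p^{(k)}:=q_{\alpha_k}(p^{(k)})$ and
$\G_k:=\G_{\alpha_k}(p^{(k)})$.
\STATE If $\|\G_k\|\le\varepsilon$, return $p^{(k)}$. Otherwise put
$p^{(k+1)}:=\tilde p^{(k)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Inequality \eqref{eq:taylor} cannot be applied directly to the trial point,
which is not yet known to lie in $\F$ or even in $U$. We apply it instead to
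the last point of the chord that does lie in $\F$. It shows that $f$ is
strictly below $f(p^{(0)})$ there, so the chord cannot leave $\F$ at that
point.

\begin{lemma}[Chord lemma]
\label{lem:chord}
Every $\alpha>0$ with $\alpha\Lambda\le2(1-\sigma)$ is acceptable at every
$p\in\F$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:step}.
\end{IEEEproof}

\begin{theorem}
\label{thm:step}
Each line search in Algorithm~\ref{alg} is finite, and all points $p^{(k)}$
and $\tilde p^{(k)}$ lie in $\F$. Moreover,
\begin{gather}
\bar\alpha\ge\alpha_k\ge\underline\alpha
:=\min\left\{\bar\alpha,\frac{2\rho(1-\sigma)}{\Lambda}\right\}>0,
\label{eq:step}\\
f(\tilde p^{(k)})\le f(p^{(k)})-\sigma\alpha_k\|\G_k\|^2.
\label{eq:decrease}
\end{gather}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:step}.
\end{IEEEproof}

\begin{remark}
\label{rem:compare}
The lower bound in \cite[Thm.~1]{sato2026} is
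$\min\{\bar\alpha,\rho\alpha_\star\}$, where
\begin{align*}
\alpha_\star&=\min\{r/G,\ 2(1-\sigma)/L\},\\
G&=\max\Bigl\{1,\max_{\F}\|\nabla f\|\Bigr\},\quad
L=\max\Bigl\{1,\max_{\mathcal K_r}\|\nabla^2f\|_2\Bigr\}.
\end{align*}
Here $d=\dist(\F,U^c)$, $r=\min\{1,d/2\}$, and $\mathcal K_r$ is the closed
$r$-neighborhood of $\F$. Since $\F\subset\mathcal K_r$, we have
$\Lambda\le L$, and hence
$\underline\alpha\ge\min\{\bar\alpha,\rho\alpha_\star\}$. Thus
Theorem~\ref{thm:step} contains the original theorem. All upper bounds below
are nonincreasing in $\underline\alpha$, so they also hold with the original
constant.
\end{remark}

\subsection{Sublinear rates and convergence of the iterates}

Let $f^\star$ be the optimal value and put $\delta_k:=f(p^{(k)})-f^\star$.

\begin{theorem}
\label{thm:rates}
Run Algorithm~\ref{alg} with $\varepsilon=0$, and let $p^\star$ be any optimal
solution. If $K\ge0$ and $p^{(K+1)}$ is generated, then
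\begin{align}
\min_{0\le k\le K}\|\G_k\|
&\le\sqrt{\frac{\delta_0}{\sigma\underline\alpha(K+1)}},
\label{eq:stationarity}\\
\delta_K
&\le\frac{\|p^{(0)}-p^\star\|^2+2\bar\alpha\delta_0/\sigma}
{2\underline\alpha(K+1)}.
\label{eq:objective}
\end{align}
If the algorithm stops, its output is optimal. Otherwise
$\sum_{k=0}^\infty\|\G_k\|^2\le\delta_0/(\sigma\underline\alpha)$, so that
$\G_k\to0$, and the whole sequence $p^{(k)}$ converges to an optimal solution.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

\subsection{Positive curvature and the linear rate}

If $\LC=\{0\}$, then $C$ is a single point, which is the unique solution and
is returned at once. Otherwise, consider the condition
\begin{align}
v^\top\nabla^2f(p)v>0
\quad\text{for } p\in\F,\ v\in\LC,\ \|v\|=1.
\label{eq:curvature}
\end{align}
Under \eqref{eq:curvature}, the left-hand side has a positive minimum by
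compactness. Let $\mu$ be this minimum or any smaller positive number.

\begin{theorem}
\label{thm:linear}
If $\LC\ne\{0\}$ and \eqref{eq:curvature} holds, then \eqref{prob} has exactly
one optimal solution $p^\star$. For any $\varepsilon\ge0$, every iterate of
Algorithm~\ref{alg} satisfies
\begin{align}
\delta_k\le\gamma^k\delta_0,
\qquad
\|p^{(k)}-p^\star\|\le\sqrt{2\delta_0/\mu}\;\gamma^{k/2},
\label{eq:linear}
\end{align}
where $\gamma:=1-\sigma\min\{1,2\mu\underline\alpha\}\in(0,1)$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

This implies \cite[Thm.~3]{sato2026}, whose contraction factor has $\mu$ in
place of $2\mu$.

\section{Application to controllability scoring}
\label{sec:scoring}

\subsection{Scoring objectives and their spectral form}

We use the formulation of \cite[Sec.~III]{sato2026}. Fix
$A\in\Real^{n\times n}$, input directions $b_1,\ldots,b_m\in\Real^n$, and a
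horizon $T>0$. The decision variable now lies in $\Real^m$. Define
\begin{align*}
W(p):=\sum_{i=1}^m p_i\int_0^T\e^{At}b_ib_i^\top\e^{A^\top t}\,\mathrm dt,
\end{align*}
and let $U:=\{p\in\Real^m\mid W(p)\succ O\}$. Since $W$ is linear, $U$ is open
and convex. Let $C$ be a compact convex subset of the probability simplex that
meets $U$. The volumetric and average-energy controllability scores are the
minimizers over $C\cap U$ of
\begin{align*}
f_{\rm V}(p):=-\log\det W(p),
\qquad
f_{\rm A}(p):=\tr\bigl(W(p)^{-1}\bigr).
\end{align*}
Put $\beta:=\max_{p\in C}\|W(p)\|_2>0$.

\begin{lemma}
\label{lem:spectral}
Let $p\in U$ and $v\in\Real^m$. Let $\lambda_1,\ldots,\lambda_n$ be the
eigenvalues of $W(p)$, and let $(h_{ij})$ be the matrix of $W(v)$ in a
corresponding orthonormal eigenbasis. Then
\begin{align}
\begin{aligned}
v^\top\nabla^2f_{\rm V}(p)v&=\sum_{i,j}\frac{h_{ij}^2}{\lambda_i\lambda_j},\\
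v^\top\nabla^2f_{\rm A}(p)v&=\sum_{i,j}\frac{2h_{ij}^2}{\lambda_i^2\lambda_j}.
\end{aligned}
\label{eq:hessians}
\end{align}
If also $p\in C$, then for every $i$,
\begin{align}
\max\left\{\beta^{1-n}\e^{-f_{\rm V}(p)},\ \frac{1}{f_{\rm A}(p)}\right\}
\le\lambda_i\le\beta.
\label{eq:eigs}
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:scoring}.
\end{IEEEproof}

\subsection{Convergence with explicit step sizes}

Suppose that $C$ is not a single point, the other case being trivial. Let
$\kappa$ and $\nu$ be the minimum and maximum of $\|W(v)\|_{\rm F}$ over unit
vectors $v\in\LC$. Thus $\kappa>0$ exactly when $W$ is injective on $\LC$.

\begin{theorem}
\label{thm:scoring}
For $f\in\{f_{\rm V},f_{\rm A}\}$, an optimal allocation exists, and
Theorems~\ref{thm:step} and~\ref{thm:rates} apply from every
$p^{(0)}\in C\cap U$, with
\begin{align}
\Lambda\le
\begin{cases}
\nu^2\beta^{2n-2}\e^{2f_{\rm V}(p^{(0)})}, & f=f_{\rm V},\\
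2\nu^2f_{\rm A}(p^{(0)})^3, & f=f_{\rm A}.
\end{cases}
\label{eq:explicit}
\end{align}
If $\kappa>0$, then Theorem~\ref{thm:linear} applies as well, with
$\mu=\kappa^2/\beta^2$ for $f_{\rm V}$ and $\mu=2\kappa^2/\beta^3$ for
$f_{\rm A}$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:scoring}.
\end{IEEEproof}

The values of $\mu$ are those of \cite{sato2026}, where the estimates of
Lemma~\ref{lem:spectral} also appear in equivalent form. The additional bound
\eqref{eq:explicit} is available because $\Lambda$ involves only points at
which $f\le f(p^{(0)})$.

\section{Examples}
\label{sec:examples}

\subsection{Sharpness of the threshold}

Take $C=[-1,1]$, $U=\Real$, and $f(p)=\lambda p^2/2$ with $\lambda>0$, so that
$\Lambda=\lambda$. For $p\in C$ and $\alpha\lambda\le2$, we have
$q=(1-\alpha\lambda)p$ and
\begin{align*}
f(p)-f(q)=(1-\alpha\lambda/2)D,
\qquad D=\alpha\lambda^2p^2.
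\end{align*}
At any $p\ne0$, every step with $2(1-\sigma)<\alpha\Lambda\le2$ is therefore
rejected. The constant in Lemma~\ref{lem:chord} cannot be increased.

\subsection{Gap between the two step-size bounds}

Let $C$ be the probability simplex in $\Real^2$, let $U=(0,\infty)^2$, and let
\begin{align*}
f(p)=-\log p_1-\log p_2+c(p_1+p_2).
\end{align*}
Fix $p^{(0)}$. The last term is constant on $C$ and its gradient is orthogonal
to $\LC$. Hence the iterates, the accepted steps, and $\underline\alpha$ do
not depend on $c$. In Remark~\ref{rem:compare}, however, $G\to\infty$ and
$\alpha_\star\to0$ as $c\to\infty$. The ratio of the two lower bounds can thus
be arbitrarily large.

\section{Conclusions}
\label{sec:conclusion}

\subsection{Summary}

The domain test in Armijo gradient projection needs no separate analysis. The
estimate that gives sufficient decrease also keeps the trial chord inside the
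initial sublevel set. Together with the projection inequality, this proves the
step-size and convergence theorems of \cite{sato2026}, with a sharp acceptance
threshold and no auxiliary neighborhood.

\subsection{Extensions}

Beyond convexity and differentiability, the proofs of
Theorems~\ref{thm:step} and~\ref{thm:rates} use only the openness of $U$, the
compactness of $\F$, and \eqref{eq:taylor}. They therefore apply to any closed
convex $C$ for which the one sublevel set $\F$ is compact. They also apply to
a convex objective of class $C^1$ whose gradient is $\Lambda$-Lipschitz on
$\F$, even if it is not Lipschitz on any neighborhood of $\F$.

\appendix

\subsection{Proofs of Lemmas~\ref{lem:sublevel} and~\ref{lem:chord} and
Theorem~\ref{thm:step}}
\label{app:step}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sublevel}]
A limit of points of $\F$ lies in $C$, lies in $U$ by
Assumption~\ref{ass:blowup}, and hence lies in $\F$ by continuity of $f$. So
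$\F\subset C$ is compact. It is convex because $C$, $U$, and $f$ are.
Continuity of $\nabla^2f$ makes $\Lambda$ finite, and \eqref{eq:taylor} is
Taylor's theorem on the segment $[x,y]\subset\F$, since $y-x\in\LC$.

The optimal solutions of \eqref{prob} are the minimizers of $f$ on $\F$, which
exist by compactness. Under strict convexity, the midpoint of two distinct
minimizers would have a smaller value.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:chord}]
If $q=p$, then \eqref{eq:accept} is trivial. Otherwise $D>0$ by
\eqref{eq:descent}. The points $x_t:=p+t(q-p)$, $0\le t\le1$, lie in $C$.
Since $\F$ is closed, there is a largest $\tau\in[0,1]$ with $x_\tau\in\F$. We
have $\tau>0$, because $U$ is open and $t\mapsto f(x_t)$ has derivative $-D<0$
at $t=0$. By \eqref{eq:taylor}, \eqref{eq:descent}, and
$\tau\alpha\Lambda\le2(1-\sigma)$,
\begin{align}
f(x_\tau)\le f(p)-\tau D+\frac{\tau^2\alpha\Lambda}{2}D
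\le f(p)-\sigma\tau D.
\label{eq:chord}
\end{align}
Thus $x_\tau$ lies in the open set $\{x\in U\mid f(x)<f(p^{(0)})\}$. If
$\tau<1$, then $x_t\in\F$ for some $t\in(\tau,1]$, contrary to the choice of
$\tau$. Hence $\tau=1$, so $q\in U$, and \eqref{eq:chord} is the inequality in
\eqref{eq:accept}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:step}]
Suppose that $p^{(k)}\in\F$, as is true for $k=0$. By Lemma~\ref{lem:chord},
every rejected step exceeds $2(1-\sigma)/\Lambda$, so the search is finite.
The accepted step is either $\bar\alpha$ or $\rho$ times a rejected step,
which gives \eqref{eq:step}. Combining \eqref{eq:accept} and
\eqref{eq:descent} gives \eqref{eq:decrease}. In particular
$\tilde p^{(k)}\in\F$, which completes the induction.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm:rates} and~\ref{thm:linear}}
\label{app:rates}

In this subsection $p=p^{(k)}$ and $\alpha=\alpha_k$, and $q$, $\G$, $D$ are
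the corresponding quantities. At a nonterminal iteration, $q=p^{(k+1)}$ and
\eqref{eq:accept} reads
\begin{align}
\sigma D\le\delta_k-\delta_{k+1}.
\label{eq:gap}
\end{align}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rates}]
Summing \eqref{eq:decrease} gives
$\sigma\underline\alpha\sum_{k=0}^K\|\G_k\|^2\le\delta_0$. This proves
\eqref{eq:stationarity} and the bound on the infinite series.

Convexity and \eqref{eq:proj} give
\begin{align}
\delta_k\le\nabla f(p)^\top(p-p^\star)\le D+\G^\top(q-p^\star).
\label{eq:main}
\end{align}
If the algorithm stops at $p$, then $\G=0$ and $D=0$, so $p$ is optimal. At a
nonterminal iteration, multiply \eqref{eq:main} by $2\alpha$ and use
\eqref{eq:step}, \eqref{eq:gap}, and
\begin{align*}
2(p-q)^\top(q-p^\star)\le\|p-p^\star\|^2-\|q-p^\star\|^2.
\end{align*}
The result is
\begin{align*}
2\underline\alpha\delta_k\le E_k-E_{k+1},
\qquad
E_k:=\|p^{(k)}-p^\star\|^2+\frac{2\bar\alpha}{\sigma}\delta_k.
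\end{align*}
Since $\delta_k$ is nonincreasing, summation gives
$2\underline\alpha(K+1)\delta_K\le E_0$, which is \eqref{eq:objective}.

An infinite run has a cluster point in the compact set $\F$, and this point is
optimal because $\delta_k\to0$. Take it as $p^\star$. Then $E_k$ is
nonincreasing and tends to zero along a subsequence. Hence $E_k\to0$ and
$p^{(k)}\to p^\star$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
For $x,y\in\F$, Taylor's theorem now also gives
\begin{align}
f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac{\mu}{2}\|y-x\|^2.
\label{eq:strong}
\end{align}
Let $p^\star$ be optimal. For $x=p^\star$ the linear term is nonnegative, so
$f(y)-f^\star\ge\frac{\mu}{2}\|y-p^\star\|^2$ on $\F$. This proves uniqueness
and reduces \eqref{eq:linear} to its first inequality.

Apply \eqref{eq:strong} with $(x,y)=(p,p^\star)$, and then \eqref{eq:proj}
with $z=p^\star$. Since $q=p-\alpha\G$,
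\begin{align*}
\delta_k
&\le D-\alpha\|\G\|^2+\G^\top(p-p^\star)-\frac{\mu}{2}\|p-p^\star\|^2\\
&\le\bigl(D-\alpha\|\G\|^2\bigr)+\frac{1}{2\mu\alpha}\,\alpha\|\G\|^2
\le\max\Bigl\{1,\frac{1}{2\mu\alpha}\Bigr\}D.
\end{align*}
The second inequality completes the square, and the third uses
$0\le\alpha\|\G\|^2\le D$. Thus $D\ge\min\{1,2\mu\underline\alpha\}\delta_k$,
and \eqref{eq:gap} gives $\delta_{k+1}\le\gamma\delta_k$.
\end{IEEEproof}

\subsection{Proofs of Lemma~\ref{lem:spectral} and Theorem~\ref{thm:scoring}}
\label{app:scoring}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:spectral}]
Put $H:=W(v)$ and $R(s):=(W(p)+sH)^{-1}$ for small $s$. Then $R'=-RHR$, and
$\log\det(W(p)+sH)$ has derivative $\tr(RH)$. The second derivatives of
$f_{\rm V}(p+sv)$ and $f_{\rm A}(p+sv)$ are therefore $\tr(RHRH)$ and
$2\tr(RHRHR)$. Evaluating them at $s=0$ in the eigenbasis gives
\eqref{eq:hessians}.

For $p\in C$, we have $\lambda_i\le\beta$ by definition. The lower bounds in
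\eqref{eq:eigs} follow from
$\e^{-f_{\rm V}(p)}=\prod_j\lambda_j\le\lambda_i\beta^{n-1}$ and
$f_{\rm A}(p)\ge1/\lambda_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scoring}]
Assumption~\ref{ass:set} holds by construction. Both objectives are smooth on
$U$ and are convex by \eqref{eq:hessians}, so Assumption~\ref{ass:f} holds. By
\eqref{eq:eigs}, each nonempty sublevel set is contained in
$\{p\in C\mid W(p)\succeq\ell I\}$ for some $\ell>0$. This is a compact subset
of the open set $U$, so Assumption~\ref{ass:blowup} holds. Hence
Lemma~\ref{lem:sublevel} and Theorems~\ref{thm:step} and~\ref{thm:rates}
apply.

For a unit vector $v\in\LC$, we have
$\kappa^2\le\sum_{i,j}h_{ij}^2\le\nu^2$. Inserting the lower bounds of
\eqref{eq:eigs} into \eqref{eq:hessians} and using $f\le f(p^{(0)})$ on $\F$
gives \eqref{eq:explicit}. Inserting the upper bound $\beta$ gives the stated
values of $\mu$.
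\end{IEEEproof}

\end{document}
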